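\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Sc}{\mathcal S}
\newcommand{\CS}{C_{\mathcal S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title[The $\Sc$-cone with matrix coefficients]
{The $\Sc$-cone with matrix coefficients and semidefinite
representability of robust matrix inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
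Rational $\Sc$-cones, which include the cones of sums of non-negative circuit
polynomials, are second-order representable. We study their analogues with real
symmetric $d\times d$ coefficients and answer a more general question. For a
compact semialgebraic set $X$ and $d\ge4$, the affine matrix functions that are
positive semidefinite on $X$ form a spectrahedral shadow if and only if the set
of extreme points of $\conv X$ has dimension at most one. Sufficiency holds for
all $d$. Necessity persists when exponential and power cones are admitted, and
it fails for $d=3$. For matrix $\Sc$-cones and sparse matrix polynomials of size
$d\ge3$, we give combinatorial criteria for representability. In these sizes we
also classify the supports on which every positive semidefinite matrix
polynomial is a sum of squares.
\end{abstract}

\maketitle

\section{Introduction}

The arithmetic-geometric inequality certifies non-negativity of many sparse
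functions that are not sums of squares. It underlies the SAGE cone \cite{CS}, the
SONC cone \cite{IdW} and their common generalization, the $\Sc$-cone \cite{KNT}.
These cones can be described by relative entropy constraints. For rational
exponents they are also second-order representable, as Naumann and Theobald
\cite{NT} showed after work of Averkov \cite{Ave} and of Wang and Magron
\cite{WM}. Does this extend from scalar inequalities to matrix inequalities?
For weighted geometric means of two matrices with rational weights, semidefinite
representations are known \cite{FS}, so one might expect that it does.

Let $\Sym_d$ be the space of real symmetric $d\times d$ matrices. For finite
disjoint sets $\emptyset\ne\cA\subseteq\R^n$ and
$\cB\subseteq\N^n\setminus(2\N)^n$, consider the functions
\begin{equation}\label{eq:F}
 F(x)=\sum_{\alpha\in\cA}C_\alpha|x|^\alpha+\sum_{\beta\in\cB}C_\beta x^\beta,
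 \qquad C_\alpha,C_\beta\in\Sym_d,\quad x\in(\R\setminus\{0\})^n .
\end{equation}

\begin{definition}
The cone $P_d(\cA,\cB)$ consists of the functions \eqref{eq:F} that are positive
semidefinite everywhere. We call $F$ an \emph{AG function} if, for some
$\gamma\in\cA\cup\cB$, we have $C_\alpha\succeq0$ for
$\alpha\in\cA\setminus\{\gamma\}$ and $C_\beta=0$ for
$\beta\in\cB\setminus\{\gamma\}$. The \emph{matrix $\Sc$-cone} $\CS^d(\cA,\cB)$
consists of the sums of AG functions from $P_d(\cA,\cB)$.
\end{definition}

For $d=1$ this is the $\Sc$-cone. Viewing the normalized monomials as uncertain
parameters turns $F\succeq 0$ into a robust linear matrix inequality in the sense
of Ben-Tal and Nemirovski \cite{BTN}. We treat such inequalities in general.

\begin{definition}
For a non-empty compact semialgebraic set $X\subseteq\R^n$, let
\[
 P_d(X)=\Big\{(A_0,\dots,A_n)\in\Sym_d^{n+1}:\
 A_0+\sum\nolimits_i u_iA_i\succeq0\text{ for all }u\in X\Big\},
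\]
and let $e(X)$ be the dimension of the set of extreme points of $\conv X$.
\end{definition}

A \emph{spectrahedral shadow} is a linear image of an affine section of a
positive semidefinite cone. We also use the wider class of \emph{conically
representable} sets from Section~\ref{se:conic}. It allows any finite combination
of semidefinite, second-order, power cone and relative entropy constraints. Our
main result is the following dichotomy.

\begin{thm}\label{th:main}
Let $X\subseteq\R^n$ be non-empty, compact and semialgebraic.
\begin{enumerate}
\item If $e(X)\le1$, then $P_d(X)$ is a spectrahedral shadow for every $d$.
\item If $e(X)\ge2$ and $d\ge4$, then $P_d(X)$ is not conically representable.
\end{enumerate}
\end{thm}

Part (1) covers every compact semialgebraic $X\subseteq\R^2$. The bound $d\ge4$
in (2) is sharp. Indeed, if $X$ is the unit ball in $\R^3$, then $P_3(X)$ is a
linear section of the cone of positive maps from complex $2\times2$ to
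$3\times3$ matrices. These maps are decomposable \cite{Wor}, so they form a
spectrahedral shadow.

For the functions \eqref{eq:F}, we can treat smaller matrices and real exponents
as well. Put $Q=\conv\cA$. Exponents in $\cB\setminus Q$ do not occur in positive
semidefinite functions (Section~\ref{se:sparse}), so we assume $\cB\subseteq Q$.
Call a point of $\cA\cup\cB$ \emph{inner} if it is not a vertex of $Q$, and
consider two conditions. A segment counts as its own edge.
\begin{itemize}
\item[(E)] Every inner point lies on an edge of $Q$ and divides it in a rational
ratio.
\item[(M)] The edges of $Q$ that contain inner points are pairwise disjoint.
\end{itemize}

\begin{thm}\label{th:sparse}
Let $d\ge3$ and $\cB\subseteq Q$.
\begin{enumerate}
\item If {\rm(E)} holds, $\CS^d(\cA,\cB)$ is a spectrahedral shadow. Otherwise it
is not conically representable.
\item If {\rm(E)} and {\rm(M)} hold, $P_d(\cA,\cB)$ is a spectrahedral shadow.
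Otherwise it is not conically representable.
\item Let $\cA\subseteq(2\N)^n$. Every $F\in P_d(\cA,\cB)$ equals $\Phi^T\Phi$
for a polynomial matrix $\Phi$ if and only if {\rm(E)} and {\rm(M)} hold.
\end{enumerate}
If $\cB=\emptyset$, statement {\rm(1)} also holds for $d=2$.
\end{thm}

All representability statements in the two theorems hold for the dual cones too,
by Lemma~\ref{le:fact}. Parts (2) and (3) of Theorem~\ref{th:sparse} fail for
$d=2$, since positive semidefinite $2\times2$ matrices of quadratic polynomials
are sums of squares \cite{Cal}.

The closest earlier results are the following. Scheiderer \cite{Sch18a} proved
Theorem~\ref{th:main}(1) for $d=1$, and our proof uses his theorem. Sums of
squares of linear forms over rings are studied in \cite{FRS}. Scheiderer also
found the first convex semialgebraic sets that are not spectrahedral shadows
\cite{Sch18b}. The idea of rescaling at a point, used for
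Theorem~\ref{th:main}(2), comes from there. Fawzi's theorem on separable states
\cite{Faw} excludes semidefinite representations for the ball in $\R^3$ and
complex Hermitian matrices of size four. Hildebrand \cite{Hil} determined when the
partial transpose criterion is exact for related real cones. For scalar
polynomials with given support, Bodirsky, Kummer and Thom \cite{BKT} characterized
semidefinite representability by sums of squares after a substitution
$x_i\mapsto x_i^N$. Proposition~\ref{pr:normal} is an analogue of their necessary
condition for matrices and for our wider class of cones. Finally, dense versions
of Theorem~\ref{th:sparse}(3) are known from \cite{Choi,CLR,BSV}.

\section{Preliminaries}

\subsection{Conic representations and duality}\label{se:conic}

\emph{Definable} means definable with parameters in the real field with
exponentiation. This structure is o-minimal \cite{Wil}. We use the following
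standard consequences \cite{vdD}. A definable family of non-empty sets has a
definable choice function. A definable function on $\R^m$ is continuous on a dense
open set. A definable function of one variable has finitely many isolated zeros,
and it converges at $+\infty$ if it is eventually bounded.

A set is \emph{conically representable} if it equals $\pi(K\cap L)$, where $\pi$
is linear, $L$ is an affine space, and $K=K_1\times\dots\times K_r$. Here each
$K_i$ is a positive semidefinite cone or a definable closed convex cone of
dimension at most three. The exponential cone and the three-dimensional power
cones with real exponents are of the second kind.

A \emph{system} on a definable set $\Omega$ is a tuple $(U,W_1,\dots,W_r)$ of
finite-dimensional spaces of definable functions on $\Omega$ with
$\dim W_i\le3$. A function $f$ \emph{decomposes} over the system if
\begin{equation}\label{eq:dec}
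 f=\sum\nolimits_j h_j^2+\sum\nolimits_i w_i,
 \qquad h_j\in U,\quad w_i\in W_i,\quad w_i\ge0 .
\end{equation}
By diagonalizing a Gram matrix, one sees that $\dim U$ squares suffice. The next
lemma is a version of the factorization theorem of Gouveia, Parrilo and Thomas
\cite{GPT}.

\begin{lemma}\label{le:fact}
Let $S\ne\emptyset$ be conically representable.
\begin{enumerate}
\item The dual cone of $S$ is conically representable. It is a spectrahedral
shadow if $S$ is one.
\item If $S$ consists of non-negative elements of a finite-dimensional space of
definable functions on $\Omega$, then all elements of $S$ decompose over a common
system.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=\pi(K\cap L)$. Replace $K$ by its smallest face containing $K\cap L$,
which is a product of the same kind, and work in the span of this face. Then $L$
meets the interior of $K$. By conic duality, an affine function is non-negative on
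$K\cap L$ if and only if it agrees on $L$ with $\langle\,\cdot\,,Y\rangle+c$ for
some $Y\in K^*$ and $c\ge0$. This proves (1).

For (2), apply this to $Z\mapsto\pi(Z)(g)$, where $g\in\Omega$, and choose $Y(g)$
and $c(g)$ definably. For $Z\in K\cap L$ we get
$\pi(Z)(g)=\sum_i\langle Z_i,Y_i(g)\rangle+c(g)$. For a semidefinite factor, the
summand is the sum of the squared entries of $Z_i^{1/2}Y_i(g)^{1/2}$. Let $U$ be
spanned by $\sqrt c$ and the entries of these $Y_i^{1/2}$. For each other factor,
let $W_i$ be spanned by the coordinates of $Y_i$.
\end{proof}

The cones $P_d(X)$ and $P_d(\cA,\cB)$ are closed. So is $\CS^d(\cA,\cB)$, being a
finite sum of closed subcones of the pointed cone $P_d(\cA,\cB)$. Hence each of
them is representable exactly when its dual is.

\subsection{Exponential polynomials}

An \emph{exponential polynomial} on $\R^m$ is a finite sum
$h(z)=\sum_\mu p_\mu(z)e^{\langle\mu,z\rangle}$ with distinct real
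\emph{exponents} $\mu$ and non-zero real polynomials $p_\mu$. This expression is
unique.

\begin{lemma}\label{le:growth}
Let $N\subseteq\R^m$ be finite and suppose
$|h(z)|\le c(1+|z|)^k\sum_{\alpha\in N}e^{\langle\alpha,z\rangle}$ for all $z$.
Then the exponents of $h$ lie in $\conv N$. If $N=\{0\}$, then $h$ is a polynomial
of degree at most $k$.
\end{lemma}

\begin{proof}
If an exponent lies outside $\conv N$, some linear form
$\langle\,\cdot\,,\omega\rangle$ has a unique maximizer $\mu$ among the exponents
and is larger there than on $N$. The bound then fails along $z+s\omega$,
$s\to\infty$, whenever $p_\mu(z)\neq0$. The last claim follows.
\end{proof}

\subsection{Sums of squares}

In this paper a \emph{compact curve} is a smooth irreducible affine curve $\Gamma$
over $\R$ such that $\Gamma(\R)$ is compact and non-empty. For
$f\in\C(\Gamma)$, put $f^*(a)=\overline{f(\bar a)}$. On matrices, $*$ includes
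transposition. We need three known results.

\begin{prop}\label{pr:known}
Let $\Gamma$ be a compact curve.
\begin{enumerate}
\item {\rm\cite{Sch03,Sch18a}} Every $f\in\R[\Gamma]$ that is non-negative on
$\Gamma(\R)$ is a sum of squares in $\R[\Gamma]$, with degrees bounded in terms of
$\Gamma$ and $\deg f$.
\item {\rm\cite{Schm,SH}} Every matrix $M=M^*$ over $\C[\Gamma]$ that is positive
definite on $\Gamma(\R)$ equals $\Psi^*\Psi$ for a matrix $\Psi$ over
$\C[\Gamma]$.
\item {\rm\cite{CLR}} Every symmetric matrix $P$ over $\R[s]$ that is positive
semidefinite on $\R$ equals $H^TH$ for a matrix $H$ over $\R[s]$ with
$2\deg H\le\deg P$.
\end{enumerate}
\end{prop}

Part (2) is the theorem of Scherer and Hol applied to the real form of $M$, with
the Archimedean hypothesis supplied by Schm\"udgen's theorem. The degree of $\Psi$
can be bounded uniformly on any compact set of such matrices $M$ in a
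finite-dimensional space. To see this, cover the set by finitely many simplices
whose vertices are positive definite on $\Gamma(\R)$.

\section{A semidefinite representation for matrix inequalities on curves}

Theorem~\ref{th:main}(1) rests on the following uniform degree bound.

\begin{thm}\label{th:curve}
Let $\Gamma$ be a compact curve, $V\subseteq\R[\Gamma]$ a finite-dimensional
space, and $d\ge1$. There is a finite-dimensional space $U\subseteq\R[\Gamma]$
with the following property. Every symmetric $d\times d$ matrix with entries in
$V$ that is positive semidefinite on $\Gamma(\R)$ equals $\Phi^T\Phi$ for a matrix
$\Phi$ with entries in $U$.
\end{thm}

We start from a factorization with denominators and remove its poles one at a
time. On the circle, this is classically done with Blaschke--Potapov factors. On a
general curve, the next lemma provides vector-valued substitutes. Let
$\overline\Gamma$ be the smooth projective completion of $\Gamma$. The points of
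$\overline\Gamma\setminus\Gamma$ are said to lie \emph{at infinity}.

\begin{lemma}\label{le:blaschke}
There is an integer $\nu$ such that every non-real $a\in\Gamma(\C)$ admits a
column vector $b$ over $\C(\Gamma)$ with $b^*b=1$ and the following properties.
It vanishes at $a$, has at most a simple pole at $\bar a$, is regular elsewhere on
$\Gamma(\C)$, and has poles of order at most $\nu$ at infinity.
\end{lemma}

\begin{proof}
Cover $\overline\Gamma(\C)$ by finitely many compact sets $Y_0$, each contained in
an affine open subset $Y$ of the complex curve $\overline\Gamma$. It suffices to
find a bound for $a\in Y_0$.

The diagonal is a divisor on the smooth affine surface $\Gamma\times Y$, so its
ideal $J$ is invertible. Choose $g_i\in J$ and $u_i\in J^{-1}$ with
$\sum_ig_iu_i=1$. The products $e_{ij}=g_iu_j$ are regular on $\Gamma\times Y$.
Restrict all these functions to $\Gamma\times\{a\}$, where $a\in Y_0$. Then $g_i$
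vanishes at $a$, while $u_i$ is regular on $\Gamma$ except for at most a simple
pole at $a$. (If $a$ lies at infinity, both are just regular on $\Gamma$.) The
$g_i$ and $e_{ij}$ vary continuously with $a$ in a fixed finite-dimensional
subspace of $\C[\Gamma]$. A non-zero element of this space has a bounded number of
zeros and poles on $\overline\Gamma$. As $u_j=e_{ij}/g_i$ for any $g_i\ne0$, the
pole orders of $u_j$ are bounded as well.

Let $m$ be the column vector with entries $m_{ij}=g_iu_j^*$, and let $S$ be the
permutation matrix exchanging the indices $(i,j)$ and $(j,i)$. Then $m$ is regular
on $\Gamma(\R)$, and for non-real $a\in\Gamma(\C)$ it has the zero and the poles
required of $b$. Moreover,
\[
 m^*Sm=\sum\nolimits_{i,j}(g_iu_i)(g_ju_j)^*=1,
 \qquad m_{ij}m_{kl}^*=e_{il}e_{kj}^* .
\]
Thus $\Pi=mm^*$ has regular entries, which vary continuously with $a$ in a fixed
finite-dimensional space.

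At each point of $\Gamma(\R)\times Y_0$, the matrix $(\tr\Pi)I-\Pi$ is positive
semidefinite with kernel $\C m$, and $S$ is positive on this kernel. By
compactness, there is $c>0$ such that
\[
 M=S+c\big((\tr\Pi)I-\Pi\big)
\]
is positive definite on $\Gamma(\R)\times Y_0$. By
Proposition~\ref{pr:known}(2) and the remark after it, $M=\Psi^*\Psi$ with the
degree of $\Psi$ bounded independently of $a$. The vector $b=\Psi m$ satisfies
$b^*b=m^*Mm=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
Let $F$ be the given matrix. All bounds below depend only on $\Gamma$, $V$ and
$d$. Symmetric Gaussian elimination over $\R(\Gamma)$ writes $F$ as a sum of at
most $d$ matrices $f_ir_i^Tr_i$. The scalars $f_i$ are non-negative where defined,
and they and the rows $r_i$ have numerators and denominators of bounded degree.
Write $f_i=p_iq_i/q_i^2$ and apply Proposition~\ref{pr:known}(1) to $p_iq_i$. This
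gives $F=\Phi^*\Phi$, where the entries of $\Phi$ have numerators and a common
denominator of bounded degree.

Let $\nu_k(a)\ge0$ be the pole order of the $k$-th column $\Phi_k$ at $a$. The
sum
\[
 \sigma=\sum_{k=1}^d\sum_{a\in\Gamma(\C)}\nu_k(a)
\]
is bounded, and so are the pole orders at infinity. Suppose $\nu_j(a)>0$ for some
$a\in\Gamma(\C)$. Then $a$ is not real, since $|\Phi_j|^2=F_{jj}$ on $\Gamma(\R)$.
Let $\tau$ be a local parameter at $a$, so that $\tau^*$ is one at $\bar a$, and
put
\[
 c=\big(\tau^{\nu_j(a)}\Phi_j\big)(a)\ne0,\qquad
 c_k=\big((\tau^*)^{\nu_k(\bar a)}\Phi_k\big)(\bar a).
\]
Evaluating $\tau^{\nu_j(a)+\nu_k(\bar a)}F_{kj}$ at $a$ gives $c_k^*c=0$ for all
$k$. After multiplying $\Phi$ on the left by a constant unitary matrix, only the
first entry of $c$ is non-zero. The first entry of every $c_k$ then vanishes.

Replace the first row $r$ of $\Phi$ by the block $br$, with $b$ from
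Lemma~\ref{le:blaschke}. This preserves $\Phi^*\Phi$ and decreases $\nu_j(a)$. No
$\nu_k(\bar a)$ increases, because the first entry of $c_k$ vanishes. No other
pole order on $\Gamma(\C)$ increases either, and those at infinity grow by at most
$\nu$.

After at most $\sigma$ steps, $\Phi$ is regular on $\Gamma(\C)$ with bounded pole
orders at infinity. Its entries therefore lie in $U+iU$ for a fixed
finite-dimensional $U\subseteq\R[\Gamma]$. Stacking the real and imaginary parts
of $\Phi$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(1)]
Replacing $X$ by the closure of the set of extreme points of $\conv X$ does not
change $P_d(X)$. So assume $\dim X\le1$. Then $X$ is a finite union of basic
closed sets $\{u:g_1(u)\ge0,\dots,g_k(u)\ge0\}$ \cite[Theorem~2.7.2]{BCR}. Each is
the projection of the compact algebraic set $\{(u,y):y_i^2=g_i(u)\}$, which has
dimension at most one. Normalizing its one-dimensional irreducible components, we
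write $X$ as a finite union of points and of polynomial images of sets
$\Gamma(\R)$, for compact curves $\Gamma$.

A point imposes one linear matrix inequality. By Theorem~\ref{th:curve}, positive
semidefiniteness on $\Gamma(\R)$ means that the pulled-back matrix function equals
$(\mathbf u\otimes I)^TG(\mathbf u\otimes I)$ for some constant $G\succeq0$, where
$\mathbf u$ lists a basis of $U$. Hence $P_d(X)$ is a finite intersection of
spectrahedral shadows, and so is itself one.
\end{proof}

\section{An obstruction to conic representations}

All our negative results use the following normal form. Fix
$0\ne\ell\in\R^d$ and an affine bijection $t\mapsto v(t)$ from $\R^{d-1}$ to
$\{v:\ell^Tv=1\}$. For every $t_0$ there is an invertible matrix $M$ with
$v(t+t_0)=Mv(t)$.

\begin{prop}\label{pr:normal}
Let $F:\R^n\to\Sym_d$ be definable and $f(z,t)=v(t)^TF(z)v(t)$. If all translates
of $f$ decompose over a common system on $\R^n\times\R^{d-1}$, then
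\begin{equation}\label{eq:normal}
 F(z)=\Phi(z)^T\Phi(z)+w(z)\,\ell\ell^T,
\end{equation}
where $w\ge0$ and the entries of $\Phi$ are exponential polynomials.
\end{prop}

To prepare the proof, we show that decompositions pass to limits. Let
$\varphi_s:\Omega'\to\Omega$, $s>0$, be a definable family of maps. For a
finite-dimensional space $V$ of definable functions on $\Omega$, let $V^\infty$
consist of all real-valued pointwise limits
$\lim_{s\to\infty}h_s\circ\varphi_s$, where $s\mapsto h_s$ is a definable curve in
$V$. This is a vector space of definable functions on $\Omega'$.

\begin{lemma}\label{le:limit}
We have $\dim V^\infty\le\dim V$. Let $(f_s)$ be a definable family whose members
decompose over $(U,W_1,\dots,W_r)$ for large $s$. If $f_s\circ\varphi_s$ converges
pointwise, its limit decomposes over $(U^\infty,W_1^\infty,\dots,W_r^\infty)$.
\end{lemma}

\begin{proof}
Functions $h^1,\dots,h^k$ are linearly dependent exactly when all determinants
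$\det(h^j(g_i))$ vanish. This property passes to pointwise limits, which proves
the first claim. For the second, choose decompositions \eqref{eq:dec} of $f_s$
definably in $s$. For fixed $g\in\Omega'$, the values $h_{j,s}(\varphi_s(g))^2$
and $w_{i,s}(\varphi_s(g))$ lie between $0$ and $f_s(\varphi_s(g))$. So
$h_{j,s}(\varphi_s(g))$ and $w_{i,s}(\varphi_s(g))$ are eventually bounded
definable functions of $s$, and they converge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:normal}]
\emph{Step 1: the system can be taken translation invariant.} Let $\varphi_s$ be
translation by $se$ for a coordinate vector $e$. For a translate $f'$ of $f$,
apply Lemma~\ref{le:limit} to $f_s=f'\circ\varphi_s^{-1}$. It shows that $f'$
decomposes over the limit system. Each space $V^\infty$ is invariant under
translations along $e$, since these only shift the parameter $s$. It is also
invariant under every translation that preserves $V$. Repeat this for all
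coordinate directions.

\emph{Step 2: the spaces consist of exponential polynomials.} Let $V$ be one of
the invariant spaces. Its elements have a common point of continuity, so by
invariance they are continuous everywhere. Translation by $g$ therefore acts on
$V$ as $\exp(\sum_ig_iD_i)$, where the commuting operators $D_i$ are the partial
derivatives. A non-real eigenvalue $a+ib$ of some $D_i$ would make
$e^{as}\sin bs$ definable, which is impossible. Hence all eigenvalues are real,
and the claim follows. In a decomposition \eqref{eq:dec} of $f$, each summand is
at most $f$. By Lemma~\ref{le:growth}, each $h_j$ is affine in $t$ and each $w_i$
has degree at most two in $t$.

\emph{Step 3: each $w_i$ is a square plus a non-negative function of $z$.}
Suppose that $w_i$ depends on $t$. Being non-negative, it satisfies $D^2w_i\ne0$
for some $D=\partial/\partial t_k$. Thus $w_i,Dw_i,D^2w_i$ is a basis of $W_i$, and
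$D$ acts on $W_i$ as a single nilpotent Jordan block. Every partial derivative
commutes with $D$ and so acts as a polynomial in $D$. In particular $D^2w_i$ is a
common eigenvector, so $D^2w_i=ce^{\langle\mu,z\rangle}$ with $c>0$. Therefore
\[
 h=Dw_i\big/\sqrt{2D^2w_i}
\]
is an exponential polynomial, affine in $t$. The function $w_i-h^2$ is the minimum
of $w_i$ over $t_k$. It is non-negative and annihilated by $D$.

Any other $D'=\partial/\partial t_l$ acts on $W_i$ as $aD+bD^2$. Then
$(D'-aD)^2w_i=0$. A non-negative affine function on a line is constant, so
$(D'-aD)w_i=0$. Hence $D'-aD$ annihilates $w_i-h^2$, and so does $D'$. This shows
that $w_i-h^2$ depends only on $z$.

Altogether, $f$ is a non-negative exponential polynomial $w(z)$ plus a sum of
squares of exponential polynomials that are affine in $t$. Homogenizing gives
\eqref{eq:normal}.
\end{proof}

For Theorem~\ref{th:main}(2), we construct an example on a paraboloid and then
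transfer it to $X$. We identify $z=(\xi,\eta)\in\R^2$ with $\xi+i\eta$.

\begin{lemma}\label{le:example}
For $d\ge4$ there are $\varepsilon>0$ and $A,B_0,B_1,B_2\in\Sym_d$ such that
\[
 F(z)=|z|^2A+\xi B_1+\eta B_2+B_0\succeq\varepsilon(1+|z|^2)I
 \quad\text{for all }z,
\]
but $F\ne\Phi^T\Phi$ for every real matrix $\Phi$ with entries affine in
$\xi,\eta$.
\end{lemma}

\begin{proof}
Choose distinct $z_1,\dots,z_d\in\C$. For $v\in\R^d$, put
$y(z,v)=((z-z_k)v_k)_k\in\C^d$. The complex lines spanned by these vectors form a
semialgebraic subset of $\mathbb P^{d-1}(\C)$ of real dimension at most $d+1$.
Since $d+1<2d-2$, this subset is not dense. So for some unit vector $y_0$ and some
$\delta>0$, the indefinite Hermitian form
\[
 q(y)=|y|^2-(1+\delta)|y_0^*y|^2
\]
is non-negative on all $y(z,v)$. Define $F_0$ by $v^TF_0(z)v=q(y(z,v))$. Then
$F_0\succeq0$, and its entries lie in the span of $1,\xi,\eta,|z|^2$.

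Suppose $F_0=\Phi^T\Phi$ with $\Phi$ affine. The $k$-th diagonal entry of $F_0$
vanishes at $z_k$, hence so does the $k$-th column of $\Phi$. Thus
$\Phi(z)v=\Lambda y(z,v)$ for an $\R$-linear map $\Lambda$. The real quadratic
form $q(y)-|\Lambda y|^2$ vanishes on all $y(z,v)$. Its $(k,l)$ block is therefore
a bilinear form $\beta$ on $\R^2$ with $\beta(z-z_k,z-z_l)=0$ for all $z$. The
quadratic part of this identity shows that $\beta$ is alternating. If $k=l$, then
$\beta$ is also symmetric, so $\beta=0$. If $k\ne l$, then
$\det(z-z_k,z-z_l)\not\equiv0$, so again $\beta=0$. Hence $q(y)=|\Lambda y|^2$,
contradicting $q(y_0)<0$.

The matrices $\Phi^T\Phi$ with $\Phi$ affine form a closed cone. So we may take
$F=F_0+\varepsilon(1+|z|^2)I$ with $\varepsilon$ small.
\end{proof}

\begin{lemma}\label{le:curv}
Let $e(X)\ge2$ and $K=\conv X$. There are affine maps $Z:\R^n\to\R^2$ and
$\zeta:\R^n\to\R$, and a semialgebraic map $u:\R^2\to K$, with the following
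properties.
\begin{enumerate}
\item For each $\delta\in(0,1)$ there is $r>0$ with
$\zeta\ge(1-\delta)\min(|Z|,r)^2$ on $K$.
\item As $z\to0$, we have $Z(u(z))=z+O(|z|^2)$ and $\zeta(u(z))=|z|^2+O(|z|^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support function $h$ of $K$ is smooth on a dense open semialgebraic set $O$.
For $\omega\in O$, the point $\nabla h(\omega)$ maximizes
$\langle\omega,\cdot\,\rangle$ on $K$. Hence $K$ is the convex hull of the closure
of $\nabla h(O)$, and this closure contains all extreme points. So
$\dim\nabla h(O)\ge2$, and the Hessian $H\succeq0$ of $h$ has rank at least two at
some $\omega_0\in O$.

Translate $K$ so that $\nabla h(\omega_0)=0$, and choose $\omega_1,\omega_2$ with
$\omega_i^TH\omega_j=\delta_{ij}/2$. Put
$Z=(\langle\omega_1,\cdot\,\rangle,\langle\omega_2,\cdot\,\rangle)$ and
$\zeta=-\langle\omega_0,\cdot\,\rangle$. For small $z=(\xi,\eta)$,
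\[
 \max_K\big(2\langle z,Z\rangle-\zeta\big)
 =h(\omega_0+2\xi\omega_1+2\eta\omega_2)=|z|^2+O(|z|^3).
\]
At a given point of $K$, take $z$ in the direction of $Z$ and of length
$\min(|Z|,r)$. This gives (1). For (2), let
$u(z)=\nabla h(\omega_0+2\xi\omega_1+2\eta\omega_2)$ for small $z$, and $u(z)=0$
otherwise. The first estimate is Taylor's formula. The second follows because
$u(z)$ attains the maximum above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(2)]
Suppose that $P_d(X)=P_d(K)$ is conically representable. View its elements as
affine matrix functions $E$. By Lemma~\ref{le:fact}, the functions
$v(t)^TE(u)v(t)$ decompose over a common system on $K\times\R^{d-1}$. Put
$\varphi_s(z,t)=(u(z/s),t)$, with $u(\cdot)$ from Lemma~\ref{le:curv}.

Take $F$ from Lemma~\ref{le:example}, and let $G(z)=M^TF(z+z_0)M$ with $M$
invertible. Then $G\succeq\varepsilon'(1+|z|^2)I$ for some $\varepsilon'>0$, and
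the coefficient $A'$ of $|z|^2$ in $G$ is positive definite. The function
\[
 E_s=G(sZ)+s^2(\zeta-|Z|^2)A'
\]
is affine on $\R^n$. Choose $\delta\in(0,1)$ with
$\delta A'\preceq\varepsilon'I$, and $r$ as in Lemma~\ref{le:curv}(1). At the
points of $K$ with $|Z|\le r$, we have $E_s\succeq0$ for all $s$. At the other
points, $\zeta\ge(1-\delta)r^2$ and $E_s=s^2\zeta A'+O(s)$ uniformly. Hence
$E_s\in P_d(K)$ for large $s$.

By Lemma~\ref{le:curv}(2), $E_s(u(z/s))\to G(z)$. So Lemma~\ref{le:limit} shows
that all translates of $v(t)^TF(z)v(t)$ decompose over one limit system, and
\eqref{eq:normal} holds for $F$. By Lemma~\ref{le:growth}, $\Phi$ is affine and
$w$ is a non-negative polynomial of degree at most two. Such a polynomial is a sum
of squares of affine functions. This contradicts Lemma~\ref{le:example}.
\end{proof}

\section{The matrix $\Sc$-cone and sparse matrix polynomials}\label{se:sparse}

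We now prove Theorem~\ref{th:sparse}. Write $m_\gamma=|x|^\gamma$ for
$\gamma\in\cA$ and $m_\gamma=x^\gamma$ for $\gamma\in\cB$. Let $F\succeq0$, and let
$E$ be a face of a polytope containing the support of $F$. The sum $F_E$ of the
terms with exponent in $E$ is a limit of functions
$s^{-c}F(s^{\omega_1}x_1,\dots,s^{\omega_n}x_n)$, so $F_E\succeq0$. In particular,
no vertex of the Newton polytope of $F$ lies in $\cB$. This justifies the
assumption $\cB\subseteq Q$.

Call $F$ \emph{obstructed} if, for some $\ell\ne0$, the function
$F(e^{z_1},\dots,e^{z_n})$ has no representation \eqref{eq:normal}. The cones
$P_d(\cA,\cB)$ and $\CS^d(\cA,\cB)$ are invariant under positive rescaling of the
variables and under $F\mapsto M^TFM$. By Lemma~\ref{le:fact} and
Proposition~\ref{pr:normal}, neither cone is conically representable if it
contains an obstructed function. Padding with zero rows and columns preserves
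obstructedness. We construct obstructed functions for each way in which (E) or (M)
can fail.

\begin{lemma}\label{le:irr}
If $d\ge2$ and an inner point divides an edge in an irrational ratio, then
$\CS^d(\cA,\cB)$ contains an obstructed function.
\end{lemma}

\begin{proof}
Let $\gamma=(1-\lambda)\alpha_0+\lambda\alpha_1$ be that point, with
$\lambda\notin\Q$. The AG function
$F=((1-\lambda)m_{\alpha_0}+\lambda m_{\alpha_1}-m_\gamma)I$ is positive
semidefinite. Assume \eqref{eq:normal} and evaluate it on a unit vector orthogonal
to $\ell$. After dividing by $m_{\alpha_0}$ and restricting to a line, we get
\[
 1-\lambda+\lambda e^s-e^{\lambda s}=\sum\nolimits_jh_j(s)^2
\]
with exponential polynomials $h_j$. Grade the exponents by a $\Q$-linear map
$\psi:\R\to\Q$ with $\psi(1)=0$ and $\psi(\lambda)=1$. The top-degree part of the
right side is a sum of squares, while that of the left side is $-e^{\lambda s}$.
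This is a contradiction.
\end{proof}

The remaining failures lead to three configurations, in which the $\alpha_i$ are
vertices of $Q$.
\begin{itemize}
\item[(a)] An inner point is a convex combination
$\gamma=\sum_{i=1}^k\lambda_i\alpha_i$ of $k\ge3$ affinely independent vertices,
with $0<\lambda_1\le\dots\le\lambda_k$.
\item[(b)] An inner point $\gamma$ lies on two non-parallel segments
$[\alpha_1,\alpha_3]$ and $[\alpha_2,\alpha_4]$.
\item[(c)] Two distinct edges $[\alpha_0,\alpha_i]$, $i=1,2$, contain inner points
$\gamma_i=(1-\lambda_i)\alpha_0+\lambda_i\alpha_i$.
\end{itemize}
Failure of (M) is exactly (c). Now suppose that an inner point $\gamma$ lies on no
edge. Then it lies in the relative interior of a face $E$ with at least three
vertices. The representations of $\gamma$ as a convex combination of these
vertices form a polytope containing a strictly positive vector. The supports of
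the extreme points of this polytope are affinely independent, and together they
cover the vertices of $E$. If one support has at least three elements, we have
(a). Otherwise there are two different supports of size two, and we have (b).

\begin{prop}\label{pr:three}
In each of the cases {\rm(a), (b), (c)}, the cone $P_3(\cA,\cB)$ contains an
obstructed function. In cases {\rm(a)} and {\rm(b)}, it can be taken to be an AG
function.
\end{prop}

\begin{proof}
We choose a point $o\in\R^n$, scalar functions $g_1,g_2,m$ supported on
$\cA\cup\cB$, univariate functions $G_1,G_2$ and numbers $\theta_1,\theta_2$.
\begin{itemize}
\item[(a)] Put $\lambda'_j=\lambda_j/(1-\lambda_1-\lambda_2)$ and
$o=\sum_{j\ge3}\lambda'_j\alpha_j$. Let
$g_i=m_{\alpha_i}+\sum_{j\ge3}\lambda'_jm_{\alpha_j}$, $m=m_\gamma$,
$G_i(r)=1+r$ and $\theta_i=\lambda_i\in(0,\frac12)$.
\item[(b)] Put $o=\gamma$ and write $\alpha_{i+2}-o=-a_i(\alpha_i-o)$ with
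$a_i>0$. Let $g_i=m_{\alpha_i}+m_{\alpha_{i+2}}$, $m=m_\gamma$,
$G_i(r)=r+r^{-a_i}$ and $\theta_i=0$.
\item[(c)] Put $o=\alpha_0$. Let
$g_i=(2-\lambda_i)m_{\alpha_0}+\lambda_im_{\alpha_i}-m_{\gamma_i}$,
$m=m_{\alpha_0}$, $G_i(r)=2-\lambda_i+\lambda_ir-r^{\lambda_i}$ and $\theta_i=0$.
\end{itemize}
With $r_i=|x|^{\alpha_i-o}$, we have in every case
\[
 g_i\ge|x|^oG_i(r_i),\qquad |m|=|x|^or_1^{\theta_1}r_2^{\theta_2}.
\]
Equality holds on a two-dimensional connected subgroup $T\subseteq\R^n_{>0}$ on
which $r_1,r_2$ are coordinates. In (a), choose $T$ inside
$\{x^{\alpha_3}=\dots=x^{\alpha_k}\}$. Further, $R_i(r)=r^{-2\theta_i}G_i(r)$
attains a minimum $c_i>0$ on $(0,\infty)$, and its limits at $0$ and $\infty$
exceed $c_i$. Consequently
\[
 \rho^2:=\inf_{r_1,r_2>0}R_1(r_1)
 \Big(R_2(r_2)+r_2^{-2\theta_2}\frac{r_1r_2}{r_1+r_2}\Big)>c_1c_2 .
\]
Indeed, $R_1R_2$ is bounded away from $c_1c_2$ outside a compact set, and the
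additional term is bounded away from zero on that set. Define
\[
 F=\begin{pmatrix}
 g_1&\rho m&0\\
 \rho m&g_2+m_{\alpha_2}&m_{\alpha_2}\\
 0&m_{\alpha_2}&m_{\alpha_1}+m_{\alpha_2}
 \end{pmatrix}.
\]
Eliminating the first and third rows and columns leaves the Schur complement
$g_2+|x|^or_1r_2/(r_1+r_2)-\rho^2m^2/g_1$, which is non-negative. So $F\succeq0$.
In (a) and (b), all coefficients other than $C_\gamma$ sit at vertices and are
positive semidefinite, so $F$ is an AG function.

Assume \eqref{eq:normal} with $\ell=(1,1,1)^T$. Restrict to $T$ and divide by
$x^o$, absorbing this factor into $\Phi$ and $w$. The diagonal entries become
$G_1(r_1)$, $G_2(r_2)+r_2$ and $r_1+r_2$. By Lemma~\ref{le:growth}, an exponential
polynomial is constant on every line on which it is bounded. The first two entries
thus show that $w$ is constant, and the third then gives $w=0$. For the same
reason, the columns of $\Phi$ have the form
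\[
 \phi_1(r_1),\qquad\phi_2(r_2),\qquad\sqrt{r_2}\,\psi(r_1/r_2).
\]
Any two of $r_1$, $r_2$, $r_1/r_2$ vary independently. So for all $r_1,r_2,y>0$,
\[
 \langle\phi_1(r_1),\psi(y)\rangle=0,\qquad
 \langle\phi_2(r_2),\psi(y)\rangle=\sqrt{r_2},\qquad|\psi(y)|^2=1+y .
\]
Let $e$ be an accumulation point of $\psi(y)$ as $y\to0$, and put
$\phi_2'=\phi_2-\sqrt{r_2}\,e$. Then $|\phi_1|^2=G_1$, $|\phi_2'|^2=G_2$ and
$\langle\phi_1,\phi_2'\rangle=\rho r_1^{\theta_1}r_2^{\theta_2}$. The
Cauchy--Schwarz inequality gives $\rho^2\le R_1(r_1)R_2(r_2)$ for all $r_1,r_2$,
contradicting $\rho^2>c_1c_2$.
\end{proof}

\begin{example}
For the monomials $1,x,x^2,y,y^2$, case (c) gives
\[
 \begin{pmatrix}
 1+\frac12(x-1)^2&\rho&0\\
 \rho&1+\frac12(y-1)^2+y^2&y^2\\
 0&y^2&x^2+y^2
 \end{pmatrix}
\]
with some $\rho>1$. So the condition $F_1(x)+F_2(y)\succeq0$ on $\R^2$, for
quadratic $3\times3$ matrices $F_1$ and $F_2$, is not conically representable.
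\end{example}

\begin{prop}\label{pr:two}
In cases {\rm(a)} and {\rm(b)} with $\gamma\in\cA$, the cone $\CS^2(\cA,\cB)$
contains an obstructed function.
\end{prop}

\begin{proof}
Let $F=\sum_iu_iu_i^Tm_{\alpha_i}+Cm_\gamma$ with pairwise independent
$u_i\in\R^2$. In (a), take $C=u_0u_0^T-\varepsilon I$, where $u_0$ is independent
of each other $u_i$. For unit vectors $v$, the arithmetic-geometric inequality
gives
\[
 v^TFv/m_\gamma\ge\prod\nolimits_i|u_i^Tv|^{2\lambda_i}+(u_0^Tv)^2-\varepsilon .
\]
In (b), take $u_1\perp u_3$, $u_2\perp u_4$ and $C=-\varepsilon I$. Writing
$\gamma=\kappa_i\alpha_i+(1-\kappa_i)\alpha_{i+2}$, we get
\[
 v^TFv/m_\gamma\ge
 \sum\nolimits_{i=1}^2|u_i^Tv|^{2\kappa_i}|u_{i+2}^Tv|^{2-2\kappa_i}-\varepsilon .
\]
For $\varepsilon=0$, both right sides are positive on the unit circle. So
$F\succeq0$ for small $\varepsilon>0$.

Choose $0\ne v_i\perp u_i$, and $\ell$ with $\ell^Tv_i\ne0$ for all $i$. Assume
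\eqref{eq:normal} and write $\Phi=\sum_\mu\Phi_\mu(z)e^{\langle\mu,z\rangle/2}$
with polynomial matrices $\Phi_\mu$. The function $v_i^TFv_i$ is supported in
$N_i=\conv(\{\gamma\}\cup\{\alpha_j:j\ne i\})$. In both cases,
\[
 \bigcap\nolimits_jN_j=\{\gamma\},\qquad
 \bigcap\nolimits_{j\ne i}N_j=[\gamma,\alpha_i].
\]
By Lemma~\ref{le:growth}, $w$ has no exponent other than $\gamma$, and
$\Phi_\mu v_i=0$ for $\mu\notin N_i$. Any two $v_i$ span $\R^2$. So if
$\Phi_\mu\ne0$ and $\mu\ne\gamma$, then $\mu\in(\gamma,\alpha_i]$ for some $i$,
and the rows of $\Phi_\mu$ are multiples of $u_i^T$.

Comparing the terms with exponent $\gamma$, we find that $C$ is a positive
semidefinite matrix plus $\sum_{\mu\ne\gamma}\Phi_\mu(0)^T\Phi_{2\gamma-\mu}(0)$.
In (a) this sum vanishes, as no two of the segments $[\gamma,\alpha_i]$ have
opposite directions. In (b) it has trace zero. Both conclusions contradict the
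choice of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
The statements on non-representability follow from Lemma~\ref{le:irr} and
Propositions~\ref{pr:three} and~\ref{pr:two}.

Assume (E), and let $E=[\alpha_0,\alpha_1]$ be an edge. Let $p$ be a common
denominator of the barycentric coordinates of its inner points. On each orthant,
$F_E=|x|^{\alpha_0}P(s^2)$ with $s=|x|^{(\alpha_1-\alpha_0)/2p}$. Here $P$ is a
matrix polynomial of degree at most $p$ that depends linearly on $F$. By
Proposition~\ref{pr:known}(3), the condition $F_E\succeq0$ defines a spectrahedral
shadow. An AG function with distinguished exponent $\gamma$ is positive
semidefinite exactly when $F_E\succeq0$ for the smallest face $E$ containing
$\gamma$, which is a vertex or an edge. Thus $\CS^d(\cA,\cB)$ is a finite sum of
spectrahedral shadows, for every $d$. This proves (1).

If (M) holds too, the edges with inner points and the remaining vertices
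partition $\cA\cup\cB$. So $F$ is the sum of the corresponding $F_E$, and
$F\succeq0$ exactly when all $F_E\succeq0$. This proves (2).

For (3), assume (E) and (M). The vertex terms are clearly sums of squares. For an
edge, $F_E=x^{\alpha_0}P(x^\omega)$, where $\omega$ is the primitive integer
vector in the direction $\alpha_1-\alpha_0$. Some entry of $\omega$ is odd, so
$P\succeq0$ on all of $\R$. Write $P=H^TH$ as in Proposition~\ref{pr:known}(3).
The exponents of $x^{\alpha_0/2}H(x^\omega)$ are lattice points of $\frac12E$, so
this is a polynomial factor of $F_E$. Conversely, suppose that every
$F\in P_d(\cA,\cB)$ equals $\Phi^T\Phi$ with $\Phi$ polynomial. Then
$2\deg\Phi\le\deg F$, so Gram matrices exhibit $P_d(\cA,\cB)$ as a spectrahedral
shadow. By (2), conditions (E) and (M) hold.
\end{proof}

\section{Conclusion and open questions}

For matrices of size at least four, a compact semialgebraic uncertainty set
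admits an exact semidefinite description of its robust matrix inequalities
precisely when its extreme points form a set of dimension at most one. For
rational matrix $\Sc$-cones of size at least three, semidefinite
representability holds precisely when all inner points lie on edges.

Two classification questions remain. The first is to characterize the sets $X$
for which $P_2(X)$ or $P_3(X)$ is a spectrahedral shadow. The second is to
complete the sparse classification for $d=2$, where we do not know the answer for
a triangle with one interior exponent from $\cB$. It would also be useful to make
the degree bound in Theorem~\ref{th:curve} explicit.

\end{document}
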